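# A short proof of the central limit theorem for the Longstaff–Schwartz method with a fixed basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clément, Lamberton and Protter proved that, for a fixed finite regression basis, the normalized Monte-Carlo errors of the Longstaff–Schwartz coefficients and mean cash flows are asymptotically Gaussian. They assume finite moments of all orders, a linear bound on the weighted mass near the exercise boundaries, and continuous differentiability of certain expected cash flows. We give a short elementary proof of this theorem. It keeps the boundary assumption, but needs only fourth moments and differentiability at one point. The proof is a single backward induction, in which the dependence between coefficients and paths is handled by Chebyshev's inequality at finitely many deterministic points. It also gives a formula for the limiting covariance.

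**Key words:** American options, optimal stopping, least squares Monte-Carlo, central limit theorem

**JEL Classification:** G12, G13

**Mathematics Subject Classification (2020):** 60F05, 60G40, 65C05, 91G60

## 1 Introduction

An option with finitely many exercise dates can be priced by dynamic programming, provided one can compute conditional expectations. Carrière [3], Longstaff and Schwartz [8] and Tsitsiklis and Van Roy [9] estimate these by regression on simulated paths. In the method of [8], the same paths are used to fit an exercise rule and to evaluate it. The resulting cash flows are therefore dependent, and they are discontinuous functions of the fitted coefficients.

Clément, Lamberton and Protter [4] proved the convergence of the method and, as their main result, a central limit theorem for a fixed basis [4, Theorem 4.2]. After establishing consistency and tightness, they deal with the dependence by deleting paths from the sample one at a time and following the effect of each deletion through all the regressions. Later treatments such as [1, 7] refer to this proof.

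A second approach uses the theory of empirical processes. Egloff and Min-Oo [6] obtain convergence and a central limit theorem in this way, and Egloff [5] shows that the cash flows form a Vapnik–Chervonenkis class. For such classes, the dependence can be removed by a uniform central limit theorem, which rests on symmetrization, entropy bounds and chaining (see [11, Part 2]). This approach extends well beyond the setting considered here, but it places the difficulty inside those general theorems.

The purpose of this paper is to prove the theorem of [4] with neither apparatus. The regression at date $j$ involves only the coefficients of later dates. In a backward induction, these are already known to be within $O_{\mathbb P}(N^{-1/2})$ of their limits, where $N$ is the number of paths. On this scale they can be rounded to a finite set whose size does not depend on $N$. The boundary assumption makes the rounding error small, and Chebyshev's inequality applies at each point of the set. The induction step then gives the same rate at date $j$, so no preliminary proof of consistency or tightness is needed.

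The rounding device is classical in statistics. It appears in Bickel's linearization of regression estimates [2] and is related to Le Cam's discretization of preliminary estimators (see [10, Sect. 5.7]). From [4] we take the pathwise bound of Lemma 2.1 and the separation of the error into a fluctuation and a change of mean. Our contribution is to combine these ideas with the backward order of the algorithm. Everything is proved below from the law of large numbers and the central limit theorem for independent, identically distributed variables.

Section 2 describes the algorithm. Section 3 gives, for completeness, condensed versions of the convergence proofs of [4]. Section 4 contains the central limit theorem and does not use Sect. 3.

## 2 The algorithm and notation

### 2.1 The algorithm

Let $(X_j)_{0\le j\le L}$, $L\ge2$, be a Markov chain with respect to a filtration $(\mathcal F_j)$, with $X_0$ deterministic. The payoff $Z_j$ is a square integrable function of $X_j$. The price is $U_0$, where

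$$U_L=Z_L,\qquad U_j=\max(Z_j,C_j),\qquad C_j=\mathbb E(U_{j+1}\mid\mathcal F_j).$$

By the Markov property, $C_j$ is a function of $X_j$. Let $(e_k)_{k\ge1}$ be measurable real functions with $e_k(X_j)\in L^2$ for $1\le j\le L-1$. As in [4], we consider two conditions.

$\mathbf{A_1}$: For $1\le j\le L-1$, the variables $e_k(X_j)$ span a dense subspace of $L^2(\sigma(X_j))$.

$\mathbf{A_2}$: For $1\le j\le L-1$, the variables $e_k(X_j)$ are linearly independent in $L^2$.

We assume $A_2$ throughout. Condition $A_1$ is used only in Theorem 3.1.

Fix $m\geq 1$ and put $e=(e_1,\dots,e_m)$. A parameter $a=(a_1,\dots,a_{L-1})\in(\mathbb R^m)^{L-1}$ defines, for $1\le j\le L$, a stopping time and a cash flow:

$$\tau_j(a)=\min\big(\{i: j\le i<L,\ Z_i\ge a_i\cdot e(X_i)\}\cup\{L\}\big),\qquad F_j(a)=Z_{\tau_j(a)}.$$

Since $F_{j+1}(a)$ depends only on the $a_i$ with $i>j$, we can define $\alpha=(\alpha_1,\dots,\alpha_{L-1})$ backwards by

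$$\alpha_j=\arg\min_{u\in\mathbb R^m}\mathbb E\big(F_{j+1}(\alpha)-u\cdot e(X_j)\big)^2 .$$

The first approximation of the price is $U_0^m=\max(Z_0,\mathbb EF_1(\alpha))$.

Now take independent copies $X^{(1)},X^{(2)},\dots$ of the path. For a function $g$ of the path, write $P_Ng=N^{-1}\sum_{n=1}^Ng(X^{(n)})$. The Monte-Carlo procedure computes, again backwards,

$$\alpha^N_j=\arg\min_{u\in\mathbb R^m}P_N\big(F_{j+1}(\alpha^N)-u\cdot e(X_j)\big)^2 ,$$

taking the minimizer of least norm if there are several. It returns $U_0^{m,N}=\max(Z_0,P_NF_1(\alpha^N))$. In the notation of [4],

$$\mathbb EF_j(\alpha)=\mathbb EZ_{\tau_j^{[m]}},\qquad P_NF_j(\alpha^N)=\frac1N\sum_{n=1}^NZ^{(n)}_{\tau_j^{n,m,N}}.$$

### 2.2 Notation and a pathwise bound

We write $|\cdot|$ for the Euclidean norm and $o_{\mathbb P}(1)$ for a sequence tending to $0$ in probability. Set

$$G_{j+1}(a)=F_{j+1}(a)\,e(X_j),\qquad \phi_j(a)=\mathbb EF_j(a),\qquad\psi_{j+1}(a)=\mathbb EG_{j+1}(a),$$

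$$M_j=e(X_j)e(X_j)^{\top},\qquad A_j=\mathbb EM_j,\qquad A_j^N=P_NM_j .$$

The matrix $A_j$ is invertible by $A_2$, and $A_j^N\to A_j$ almost surely. The normal equations are $A_j\alpha_j=\psi_{j+1}(\alpha)$ and $A_j^N\alpha_j^N=P_NG_{j+1}(\alpha^N)$. Subtracting them gives

$$A_j^N(\alpha_j^N-\alpha_j)=P_NG_{j+1}(\alpha^{N,j})-\psi_{j+1}(\alpha)-(A_j^N-A_j)\alpha_j, \tag{2.1}$$

where $\alpha^{N,j}=(\alpha_1,\dots,\alpha_j,\alpha^N_{j+1},\dots,\alpha^N_{L-1})$. We may write $\alpha^{N,j}$ in place of $\alpha^N$ because $G_{j+1}$ ignores the first $j$ components.

From now on, $f$ denotes any one of $F_1,\dots,F_L,G_2,\dots,G_L$. Put

$$\bar Y=\Big(1+\sum_{i=1}^L|Z_i|+\sum_{i=1}^{L-1}|e(X_i)|\Big)\Big(1+\sum_{i=1}^{L-1}|e(X_i)|\Big),$$

an integrable variable which dominates $|f(a)|$ and $|e(X_j)|^2$. For a parameter $b$ and $r\ge0$, put

$$D(b,r)=\bar Y\,\mathbf 1\big\{|Z_i-b_i\cdot e(X_i)|\le r|e(X_i)|\text{ for some }1\le i\le L-1\big\}.$$

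**Lemma 2.1** *On every path, $|f(a)-f(b)|\le D(b,r)$ whenever $|a-b|\le r$.*

*Proof* If the indicator vanishes, then $Z_i-a_i\cdot e(X_i)$ and $Z_i-b_i\cdot e(X_i)$ have the same sign for each $i$. The stopping times for $a$ and $b$ then agree, and $f(a)=f(b)$. Otherwise, use $|F_j(a)-F_j(b)|\le\sum_{i=1}^L|Z_i|$, which gives $|f(a)-f(b)|\le\bar Y$. □

## 3 Convergence

**Theorem 3.1** *Under $A_1$, for $1\le j\le L$, we have $\mathbb E(F_j(\alpha)\mid\mathcal F_j)\to U_j$ in $L^2$ as $m\to\infty$. In particular $U_0^m\to U_0$.*

*Proof* Let $\delta_j=U_j-\mathbb E(F_j(\alpha)\mid\mathcal F_j)$, so that $\delta_L=0$. Fix $j<L$ and let $\Pi$ be the orthogonal projection onto the span of $e_1(X_j),\dots,e_m(X_j)$. Then $\hat C_j:=\alpha_j\cdot e(X_j)$ equals $\Pi C_j-\Pi\delta_{j+1}$, and

$$\delta_j=\Big[\max(Z_j,C_j)-Z_j\mathbf 1_{\{Z_j\ge\hat C_j\}}-C_j\mathbf 1_{\{Z_j<\hat C_j\}}\Big]+\mathbb E(\delta_{j+1}\mid\mathcal F_j)\mathbf 1_{\{Z_j<\hat C_j\}}.$$

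The bracket vanishes unless $Z_j$ lies between $C_j$ and $\hat C_j$, in which case its modulus is at most $|C_j-\hat C_j|$. Hence

$$\|\delta_j\|_2\le\|C_j-\Pi C_j\|_2+2\|\delta_{j+1}\|_2.$$

The first term tends to $0$ by $A_1$, and we conclude by backward induction. □

In the rest of the paper, $m$ is fixed.

**Theorem 3.2** *Suppose that $\mathbb P(Z_j=\alpha_j\cdot e(X_j))=0$ for $1\le j\le L-1$. Then, almost surely, $\alpha^N\to\alpha$ and $P_NF_j(\alpha^N)\to\phi_j(\alpha)$ for $1\le j\le L$. In particular $U_0^{m,N}\to U_0^m$ almost surely.*

*Proof* Work on the event of probability one where the law of large numbers holds for all the $M_j$, $f(\alpha)$ and $D(\alpha,1/q)$, $q\in\mathbb N^*$. On this event, if $a_N\to\alpha$, Lemma 2.1 gives

$$\limsup_N|P_Nf(a_N)-\mathbb Ef(\alpha)|\le\mathbb ED(\alpha,1/q).$$

As $q\to\infty$, the right side decreases to $\mathbb ED(\alpha,0)=0$. By (2.1), $\alpha^{N,j}\to\alpha$ therefore implies $\alpha_j^N\to\alpha_j$. Since $\alpha^{N,L-1}=\alpha$, backward induction gives $\alpha^N\to\alpha$. Finally, take $f=F_j$ and $a_N=\alpha^N$. □

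## 4 Rate of convergence

### 4.1 A central limit theorem

We use the following hypotheses.

$\mathbf{H_1^*}$: There are $k,\rho>0$ such that, for $1\le j\le L-1$, $|u-\alpha_j|\le\rho$ and $0\le r\le\rho$,

$$\mathbb E\big(\bar Y\mathbf 1_{\{|Z_j-u\cdot e(X_j)|\le r|e(X_j)|\}}\big)\le kr.$$

$\mathbf{H_2'}$: $\mathbb E\bar Y^2<\infty$.

$\mathbf{H_3'}$: The functions $\phi_j$ and $\psi_{j+1}$, $1\le j\le L-1$, are differentiable at $\alpha$.

Hypothesis $H_1^*$ is that of [4]. Hypothesis $H_2'$ holds if the $Z_j$ and $e(X_j)$ have fourth moments, whereas $H_2$ of [4] requires all moments. Hypothesis $H_3'$ follows from $H_3$ of [4], which requires class $\mathcal C^1$ near $\alpha$ (note that $\psi_L$ is constant). So the next theorem contains [4, Theorem 4.2].

Let $\partial_i$ denote the derivative with respect to $a_i$. For $j=L-1,\dots,1$, define the following functions of one path:

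$$\ell_j=A_j^{-1}\Big(G_{j+1}(\alpha)-M_j\alpha_j+\sum_{i>j}\partial_i\psi_{j+1}(\alpha)\,\ell_i\Big),$$

$$\zeta_j=F_j(\alpha)-\phi_j(\alpha)+\sum_{i\ge j}\partial_i\phi_j(\alpha)\,\ell_i .$$

They are centered, by the normal equations, and square integrable, by $H_2'$. We write $\nu_Ng=\sqrt N(P_Ng-\mathbb Eg)$.

**Theorem 4.1** *Under $H_1^*$, $H_2'$ and $H_3'$, we have, for $1\le j\le L-1$,*

$$\sqrt N(\alpha_j^N-\alpha_j)=\nu_N\ell_j+o_{\mathbb P}(1), \tag{4.1}$$

$$\sqrt N\big(P_NF_j(\alpha^N)-\phi_j(\alpha)\big)=\nu_N\zeta_j+o_{\mathbb P}(1). \tag{4.2}$$

*Consequently the left sides converge jointly in law to a centered Gaussian vector, whose covariance matrix is that of $(\ell_j,\zeta_j)_{1\le j\le L-1}$.*

### 4.2 Proof of the central limit theorem

The proof rests on one lemma. For a random parameter $a_N$, the symbol $\nu_Nf(a_N)$ means the function $a\mapsto\nu_Nf(a)$ evaluated at $a_N$. The parameter may depend on the simulated paths in any way.

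**Lemma 4.1** *Assume $H_1^*$ and $H_2'$. If $\sqrt N(a_N-\alpha)$ is tight, then $\nu_Nf(a_N)=\nu_Nf(\alpha)+o_{\mathbb P}(1)$.*

*Proof* Fix $\varepsilon>0$. By tightness, there is a finite set $T$ such that, for every $N$, the vector $\sqrt N(a_N-\alpha)$ lies within $\varepsilon$ of $T$ with probability at least $1-\varepsilon$. For $t\in T$, put

$$b_t=\alpha+t/\sqrt N,\qquad \Delta_t=f(b_t)-f(\alpha),\qquad D_t=D(b_t,\varepsilon/\sqrt N).$$

Let $\kappa=(L-1)k$. For large $N$, Lemma 2.1 and $H_1^*$ give

$$\mathbb E|\Delta_t|\le\mathbb ED(\alpha,|t|/\sqrt N)\le\kappa|t|/\sqrt N,\qquad \mathbb ED_t\le\kappa\varepsilon/\sqrt N .$$

Thus $\Delta_t$ and $D_t$ tend to $0$ in $L^1$. They are dominated by $\bar Y\in L^2$, so they also tend to $0$ in $L^2$. The points $b_t$ are deterministic, and $\mathbb E|\nu_Ng|^2\le\mathbb E|g|^2$ for every deterministic function $g$ of the path. Since $T$ is finite, Chebyshev's inequality gives

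$$S_N:=\sum_{t\in T}\big(|\nu_N\Delta_t|+|\nu_ND_t|\big)=o_{\mathbb P}(1).$$

By Lemma 2.1, for all $a$ with $|a-b_t|\le\varepsilon/\sqrt N$ simultaneously,

$$|\nu_Nf(a)-\nu_Nf(b_t)|\le\sqrt N\,(P_ND_t+\mathbb ED_t)\le\nu_ND_t+2\kappa\varepsilon .$$

Hence, for large $N$, with probability at least $1-\varepsilon$,

$$|\nu_Nf(a_N)-\nu_Nf(\alpha)|\le S_N+2\kappa\varepsilon .$$

As $\varepsilon$ is arbitrary, the lemma follows. □

*Proof of Theorem 4.1* Write $\bar f(a)=\mathbb Ef(a)$. Whenever $\sqrt N(a_N-\alpha)$ is tight, Lemma 4.1 and $H_3'$ give

$$\begin{aligned}\sqrt N\big(P_Nf(a_N)-\bar f(\alpha)\big)&=\nu_Nf(a_N)+\sqrt N\big(\bar f(a_N)-\bar f(\alpha)\big)\\&=\nu_Nf(\alpha)+\bar f'(\alpha)\sqrt N(a_N-\alpha)+o_{\mathbb P}(1).\end{aligned} \tag{4.3}$$

We prove (4.1) by backward induction. Suppose it holds for all $i>j$, which is vacuous when $j=L-1$. Each $\nu_N\ell_i$ is bounded in $L^2$, so $\sqrt N(\alpha^{N,j}-\alpha)$ is tight. Apply (4.3) with $f=G_{j+1}$ and $a_N=\alpha^{N,j}$, and substitute in (2.1):

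$$\begin{aligned}A_j^N\sqrt N(\alpha_j^N-\alpha_j)&=\nu_NG_{j+1}(\alpha)+\sum_{i>j}\partial_i\psi_{j+1}(\alpha)\,\nu_N\ell_i-\nu_N(M_j\alpha_j)+o_{\mathbb P}(1)\\&=A_j\,\nu_N\ell_j+o_{\mathbb P}(1).\end{aligned}$$

Since $A_j^N$ converges to the invertible matrix $A_j$ and $\nu_N\ell_j$ is tight, (4.1) holds for $j$.

It follows that $\sqrt N(\alpha^N-\alpha)$ is tight, and (4.3) with $f=F_j$ and $a_N=\alpha^N$ gives (4.2). The last assertion is the classical central limit theorem for the vector $(\ell_j,\zeta_j)_j$. □

*Remark 4.1* Let $\xi$ have law $\mathcal N(0,\mathbb E\zeta_1^2)$. Under the hypotheses of Theorem 4.1, the price error $\sqrt N(U_0^{m,N}-U_0^m)$ converges in law to $\xi$ if $Z_0<\phi_1(\alpha)$, to $\max(\xi,0)$ if $Z_0=\phi_1(\alpha)$, and to $0$ if $Z_0>\phi_1(\alpha)$.

*Remark 4.2* For tightness alone (compare [4, Theorem 4.1]), it suffices to assume $H_2'$ and the bound in $H_1^*$ at $u=\alpha_j$. Indeed, on the event $\{\sqrt N|a_N-\alpha|\le K\}$, Lemma 2.1 bounds $\sqrt N|P_Nf(a_N)-P_Nf(\alpha)|$ by $\sqrt NP_ND(\alpha,K/\sqrt N)$, whose mean is at most $\kappa K$ for large $N$. So the left side of (4.3) is tight whenever $\sqrt N(a_N-\alpha)$ is. Backward induction in (2.1) then shows that the left sides of (4.1) and (4.2) are tight.

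*Remark 4.3* Lemma 4.1 replaces the auxiliary Theorem 4.3 of [4], together with its preparatory Lemmas 4.3–4.5. That theorem shows that the same remainder, at $a_N=\alpha^N$, tends to $0$ in $L^2$. We prove only convergence in probability of the remainder, which is all that the central limit theorem requires.

## References

1. Alfonsi, A., Kebaier, A., Lelong, J.: How can the dual martingale help solving the primal optimal stopping problem? Preprint, arXiv:2602.09950 (2026)
2. Bickel, P.J.: One-step Huber estimates in the linear model. J. Amer. Statist. Assoc. **70**, 428–434 (1975)
3. Carrière, J.F.: Valuation of the early-exercise price for options using simulations and nonparametric regression. Insurance Math. Econom. **19**, 19–30 (1996)
4. Clément, E., Lamberton, D., Protter, P.: An analysis of a least squares regression method for American option pricing. Finance Stochast. **6**, 449–471 (2002)
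5. Egloff, D.: Monte Carlo algorithms for optimal stopping and statistical learning. Ann. Appl. Probab. **15**, 1396–1432 (2005)
6. Egloff, D., Min-Oo, M.: Convergence of Monte Carlo algorithms for pricing American options. Preprint, math.mcmaster.ca/minoo/mypapers/EM.pdf
7. Lelong, J.: Pricing path-dependent Bermudan options using Wiener chaos expansion: an embarrassingly parallel approach. J. Comput. Finance **24** (2) (2020)
8. Longstaff, F.A., Schwartz, E.S.: Valuing American options by simulation: a simple least-squares approach. Rev. Financial Stud. **14**, 113–147 (2001)
9. Tsitsiklis, J.N., Van Roy, B.: Regression methods for pricing complex American-style options. IEEE Trans. Neural Networks **12**, 694–703 (2001)
10. van der Vaart, A.W.: Asymptotic Statistics. Cambridge: Cambridge University Press 1998
11. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. New York: Springer 1996
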